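# On stable error bounds for multifunctions and their exact order for degenerate constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error bounds which hold uniformly under all $C^3$-small perturbations of the data vanishing at the reference point. For closed multifunctions from a Hilbert space into a Banach space, we show that such a bound, however weak its modulus, implies a uniform Hölder bound with exponent $1/3$. This exponent is sharp. We then consider finite dimensional systems $F(x)\in\Gamma$, where $F$ is of class $C^3$ and $\Gamma$ is a finite union of convex polyhedra. Either such a system has no uniform error bound, or its best uniform exponent in $(0,1]$ is exactly $1$, $1/2$ or $1/3$. Each of the four cases is characterized, without constraint qualifications, by the first three derivatives of $F$ at the reference point.

**Key words.** Error bound, Hölder subregularity, pseudo-subregularity, perturbation stability, disjunctive constraints

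**AMS subject classification.** 49J53, 49K40, 90C31

## 1 Introduction

A multifunction $M:X\rightrightarrows Y$ has an *error bound* at $(\bar x,\bar y)\in\operatorname{gph}M$ if
$$\mathrm d(x,M^{-1}(\bar y))\le\omega\big(\mathrm d(\bar y,M(x))\big)\tag{1}$$
for $x$ near $\bar x$, where $\omega(t)\to0$ as $t\downarrow0$. A linear $\omega$ gives metric subregularity, and $\omega(t)=\kappa t^{1/\gamma}$ gives Hölder subregularity of order $\gamma$.

At degenerate points, Hölder estimates can be derived from 2-regularity [4], from coderivative criteria [10], or from Gfrerer's metric pseudo-subregularity [8], which is our starting point. See [14, 15] for later developments. Closed semialgebraic multifunctions are always Hölder subregular [9], with orders that can be arbitrarily large.

When the data are known only approximately, (1) is useful only if it also holds for neighboring data. This is a real restriction. The equation $x^3=0$ has an error bound of order 3. The neighboring equations $x((x-a)^2+b)=0$, with small $a,b>0$, still have the unique solution $0$. But they admit no common $\omega$, since the residual at $x=a$ is $ab$.

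Stability of *linear* error bounds is well understood. See [11] for linear systems, [12] for convex systems, and [5, 6, 7] for multifunctions. We ask which error bounds of any kind are stable, and how to recognize them. As in [5], the perturbed multifunctions are $M+g$ with $g(\bar x)=0$. We require one function $\omega$ and one neighborhood of $\bar x$ for all $g$ that are small in $C^3$.

Theorem 1 treats arbitrary closed multifunctions from a Hilbert space into a Banach space. It shows that every stable error bound improves itself to
$$\|x-\bar x\|\;\mathrm d\big(x,(M+g)^{-1}(\bar y)\big)^2\le\kappa\,\mathrm d\big(\bar y,(M+g)(x)\big),\tag{2}$$
and hence to a stable bound of order 3. This is a weighted estimate of the type studied in [8, 14]. If the perturbations vanish to order $p$ and are small in $C^{p+2}$, the sharp order is $p+2$.

Theorem 2 gives a complete answer for finite dimensional systems $F(x)\in\Gamma$ with $F\in C^3$ and $\Gamma$ a finite union of convex polyhedra. We define nested sets of multipliers $\Lambda_1\supset\Lambda_2\supset\Lambda_3$, where $\Lambda_j$ involves the first $j$ derivatives of $F$ at $\bar x$. The least stable order $\gamma\ge1$ is the first $j$ for which $\Lambda_j$ is empty. If $\Lambda_3\neq\emptyset$, there is no stable error bound at all. Thus fractional orders do not occur, and conditions of order four or higher can never produce a further stable bound.

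The ingredients of these sets have predecessors. The condition $\Lambda_1=\emptyset$ is the known first-order criterion of [5, 7]. The comparison of a Hessian index with a corank in $\Lambda_2$ comes from the theory of abnormal extremals, see [1, Theorem 20.3] and [2]; for square-root regularity of smooth mappings see [3]. The third-order expression in $\Lambda_3$ is due to Gfrerer. In [8, Proposition 1] its sign is sufficient for an estimate in a horn-shaped region, and in [8, Theorem 3] it enters an optimality condition. We show that it marks the exact boundary between stability of order 3 and no stability. To our knowledge, the bound (2), the characterizations beyond order one, and the absence of intermediate orders are new.

Section 2 collects the tools. Section 3 treats general multifunctions and Section 4 contains the pointbased characterization. Section 5 gives special cases and an application to optimality conditions.

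## 2 Preliminaries

We write $\mathscr B$ for closed unit balls. Following [8], we use the directional neighborhoods
$$V_{\varepsilon,\delta}(u):=\big\{x\in\varepsilon\mathscr B\ \big|\ \big\|\|u\|x-\|x\|u\big\|\le\delta\|x\|\|u\|\big\}.$$
Since $V_{\varepsilon,\delta}(0)=\varepsilon\mathscr B$, the choice $u=0$ gives the nondirectional form of each statement. A *gauge* is a nondecreasing function $\omega:[0,\infty]\to[0,\infty]$ with $\omega(t)\to0$ as $t\downarrow0$. The *index* $\operatorname{ind}(H|W)$ of a symmetric bilinear form $H$ on $W$ is the largest dimension of a subspace of $W$ on which $H$ is negative definite.

We use two classical facts.

- *Stegall's principle* [17]. If $\varphi$ is proper, lower semicontinuous and bounded below on a closed ball of a Hilbert space, then $\varphi+\langle a,\cdot\rangle$ attains its minimum on the ball for some arbitrarily small $a$.
- *Finsler's lemma.* In finite dimensions, if $H$ is positive definite on the kernel of a linear map $B$, then $H(v,v)+\beta\|Bv\|^2$ is positive definite for large $\beta$.

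Let $\Gamma\subset\mathbb R^m$ be a finite union of convex polyhedral cones $C_i$. For $c\in\Gamma$, the set $\Gamma-c$ agrees near $0$ with the contingent cone $T(c;\Gamma)$. The polar of this cone is the regular normal cone $\hat N(c;\Gamma)$, and $N(c;\Gamma)$ denotes the limiting normal cone. For $\lambda\in\hat N(c;\Gamma)$ put $K(c,\lambda):=T(c;\Gamma)\cap\lambda^\perp$.

We call $(c,\lambda,T)$ *flat* if $\lambda\in\hat N(c;\Gamma)$ and $K(c,\lambda)=T$ is a subspace. Define
$$\mathscr N(v):=\{(\lambda,T)\mid\|\lambda\|=1,\ \exists\text{ flat }(c_k,\lambda_k,T)\text{ with }c_k\to v,\ \lambda_k\to\lambda\}.$$
Fix a description of each $C_i$ by finitely many homogeneous inequalities. Let $\mathscr L$ be the finite family of all intersections of the corresponding hyperplanes, including $\mathbb R^m$. Let $L(c)$ be the smallest member containing $c$.

**Lemma 1.**

1. *If $\lambda\in\hat N(c;\Gamma)$, then $L(c)\subset K(c,\lambda)$. If the inclusion is strict, then $\lambda\perp L'$ for some $L'\in\mathscr L$ with $L'\supsetneq L(c)$.*
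2. *If $(c,\lambda,T)$ is flat, then $c\in T\in\mathscr L$, and there is $\kappa_0\in(0,\frac12]$ such that for all $y$ near $c$*
$$y\in T\ \Rightarrow\ y\in\Gamma\ \Rightarrow\ \langle\lambda,y\rangle+\kappa_0\,\mathrm d(y,T)\le0.\tag{3}$$
3. *A unit vector $\lambda$ belongs to $N(v;\Gamma)$ if and only if $(\lambda,T)\in\mathscr N(v)$ for some $T$.*

*Proof.* The cone $K(c,\lambda)$ is the union of the faces $T(c;C_i)\cap\lambda^\perp$ over all $C_i\ni c$. Each face contains $L(c)$ and spans a member of $\mathscr L$. This gives assertion 1 and $c\in T\in\mathscr L$.

The first implication in (3) follows from $T\subset T(c;\Gamma)$. The second follows from Hoffman's error bound on each $T(c;C_i)$.

In assertion 3 only necessity needs proof. Let $\lambda\in\hat N(c;\Gamma)$, and let $T$ be the span of one of the above faces of maximal dimension. The faces not contained in $T$ meet $T$ in sets of lower dimension. Hence there are arbitrarily small $w\in K(c,\lambda)$ near which $K(c,\lambda)$ agrees with $T$. Then $(c+w,\lambda,T)$ is flat. Now pass to limits, using that $\mathscr L$ is finite. □

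In particular, $(\lambda,T)\in\mathscr N(v)$ implies $v\in T\in\mathscr L$ and $\lambda\perp T$. For fixed $T$, this relation is closed in $(v,\lambda)$.

## 3 Stable error bounds of multifunctions

In this section $X$ is a Hilbert space, $Y$ is a Banach space, and $M:X\rightrightarrows Y$ has closed graph. We translate the reference point to $(0,0)\in\operatorname{gph}M$.

For an integer $p\ge1$, let $\mathscr G_p$ consist of the $C^{p+2}$ mappings $g:X\to Y$ with $\nabla^jg(0)=0$ for $0\le j<p$ and
$$|g|:=\max_{0\le j\le p+2}\ \sup_{x\in\mathscr B}\|\nabla^jg(x)\|<\infty .$$
The solution set and the residual are
$$\Sigma(g):=\{x\in\mathscr B\mid0\in M(x)+g(x)\},\qquad r_g(x):=\mathrm d(0,M(x)+g(x)).$$
Since $0\in\Sigma(g)$, we always have $\mathrm d(x,\Sigma(g))\le\|x\|$.

**Definition 1.** $M$ has a *stable error bound in direction $u$* with respect to $\mathscr G_p$ if there are a gauge $\omega$ and $\varepsilon,\delta,\eta>0$ such that
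$$\mathrm d(x,\Sigma(g))\le\omega(r_g(x))\qquad\forall x\in V_{\varepsilon,\delta}(u),\ \forall g\in\mathscr G_p\text{ with }|g|\le\eta .$$
If one can take $\omega(t)=\kappa t^{1/\gamma}$ with $\gamma\ge1$, we call $M$ *stably subregular of order $\gamma$ in direction $u$*.

Both properties pass from $M$ to $M+g$, with the same gauge, when $|g|<\eta$.

**Theorem 1.** *For $u\in X$ and perturbations in $\mathscr G_p$, the following statements are equivalent.*

*(a) $M$ has a stable error bound in direction $u$.*

*(b) There are a gauge $\omega$ and $\varepsilon,\delta,\eta>0$ such that*
$$\mathrm d(x,\Sigma(g'))\le\omega(|g-g'|)\qquad\forall x\in\Sigma(g)\cap V_{\varepsilon,\delta}(u)$$
*for all polynomials $g,g'\in\mathscr G_p$ of degree at most $p+2$ with $|g|,|g'|\le\eta$.*

*(c) There are $\kappa,\varepsilon,\delta,\eta>0$ such that*
$$\|x\|^p\,\mathrm d(x,\Sigma(g))^2\le\kappa\,r_g(x)\qquad\forall x\in V_{\varepsilon,\delta}(u),\ \forall g\in\mathscr G_p\text{ with }|g|\le\eta.\tag{4}$$

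*(d) $M$ is stably subregular of order $p+2$ in direction $u$.*

*In this case the estimate in (b) holds for all sufficiently small $g,g'\in\mathscr G_p$, with $\omega(t)=\sqrt{\kappa t}$.*

*Proof.* The implications (c)⇒(d)⇒(a) follow from $\mathrm d(x,\Sigma(g))\le\|x\|$. For $x\in\Sigma(g)$ we have $r_{g'}(x)\le|g-g'|\,\|x\|^p$. This gives (a)⇒(b) and shows that (c) implies the last assertion.

Assume (b), with $\varepsilon\le\frac12$, and put $\vartheta:=\min\{\frac12,\frac\delta4\}$. Below, $C_1,C_2$ denote constants depending only on $p$, and $\alpha>0$ is chosen with $C_2\alpha\le\eta/2$. We claim that
$$r_g(x_0)\ge\tfrac\alpha2\vartheta^2\|x_0\|^p\,\mathrm d(x_0,\Sigma(g))^2$$
whenever $|g|\le\alpha$ and $x_0\in V_{\varepsilon/2,\delta/2}(u)$.

Suppose this fails for some $g$ and $x_0$. Put
$$R:=\|x_0\|,\qquad r:=\vartheta\,\mathrm d(x_0,\Sigma(g))>0,\qquad B_0:=x_0+r\mathscr B,\qquad\ell(x):=\langle x_0,x\rangle/R.$$
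The ball $B_0$ lies in $V_{\varepsilon,\delta}(u)$ and does not meet $\Sigma(g)$. On $B_0$ we have $R/2\le\ell(x)\le\|x\|\le3R/2$.

As in [13], we pass to a lower semicontinuous hull. Let $\varphi$ be the lower semicontinuous hull of $r_g/\ell^p$ on $B_0$. Since $\operatorname{gph}M$ is closed, $\varphi>0$ on $B_0$. Moreover $\varphi(x_0)<\alpha r^2/2$. By Stegall's principle there is $a$ with $\|a\|\le\alpha r/2$ such that, for
$$\psi(x):=\alpha\|x-x_0\|^2+\langle a,x-x_0\rangle,$$
the function $\varphi+\psi$ attains its minimum $\varphi_*$ over $B_0$ at some $\hat x$. We have $-\alpha r^2/2\le\varphi_*<\alpha r^2/2$. On the boundary of $B_0$ we have $\psi\ge\alpha r^2/2$, so $\hat x$ is an interior point.

Next we replace $g$ by a polynomial. Let $g_0$ be the Taylor polynomial of $g$ of degree $p+1$ at $0$. Then
$$\|\nabla^j(g-g_0)(x)\|\le\alpha\|x\|^{p+2-j}\qquad(x\in\mathscr B,\ j=0,1,2).$$
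Thus $h:=(g-g_0)/\ell^p$ and its first two derivatives are bounded on $B_0$ by $\alpha$ times a constant depending only on $p$. The polynomial
$$\hat g(x):=g_0(x)+\ell(x)^p\big(h(\hat x)+\nabla h(\hat x)(x-\hat x)\big)$$
therefore belongs to $\mathscr G_p$ and satisfies
$$|\hat g|\le C_1\alpha,\qquad\|g(x)-\hat g(x)\|\le C_1\alpha\,\ell(x)^p\|x-\hat x\|^2\quad(x\in B_0).$$

Set $\tau(x):=\varphi_*-\psi(x)-C_1\alpha\|x-\hat x\|^2$. Since $\tau(\hat x)=\varphi(\hat x)>0$, there is a ball $U\subset B_0$ around $\hat x$ on which $\tau\ge\tau(\hat x)/2$. Choose $x_k\to\hat x$ and $z_k\neq0$ with
$$\ell(x_k)^pz_k\in M(x_k)+g(x_k),\qquad\|z_k\|\to\varphi(\hat x),$$
and define
$$g_k'(x):=\hat g(x)-\ell(x)^p\Big(\tau(x)-\frac1k\Big)\frac{z_k}{\|z_k\|}.$$
These are polynomials in $\mathscr G_p$ of degree at most $p+2$, and $\limsup|g'_k|\le C_2\alpha\le\eta/2$.

For large $k$, the set $\Sigma(g_k')$ does not meet $U$. Indeed, a point $x$ of the intersection would satisfy
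$$\varphi(x)\le\frac{\|g(x)-g_k'(x)\|}{\ell(x)^p}\le C_1\alpha\|x-\hat x\|^2+\tau(x)-\frac1k=\varphi_*-\psi(x)-\frac1k,$$
contrary to the definition of $\varphi_*$.

On the other hand,
$$w_k:=z_k+\frac{g_k'(x_k)-g(x_k)}{\ell(x_k)^p}\to0,$$
and $x_k\in\Sigma(g_k)$ for $g_k:=g_k'-\ell^pw_k$. Thus $|g_k-g_k'|\to0$, while $\mathrm d(x_k,\Sigma(g_k'))$ stays away from zero. This contradicts (b). □

The order $p+2$ cannot be lowered.

**Example 1.** Let $0<\beta\le2$, and let $M(x):=-x^{p+\beta}+\mathbb R_+$ for $x\ge0$ and $M(x):=\emptyset$ for $x<0$. We show that the least stable order, for $u=0$, is $p+\beta$.

Write $g\in\mathscr G_p$ as $g(x)=x^ph(x)$. By Taylor's formula, $|h'|,|h''|\le|g|$ on $[0,1]$. Put $\varphi(x):=h(x)-x^\beta$, let $0<x\le\frac12$, and assume $d:=\mathrm d(x,\Sigma(g))>0$. Then $r_g(x)=x^p\varphi(x)$, and $\varphi\ge0$ on $[x-d,x+d]\subset[0,2x]$. For small $|g|$ there is a constant $c>0$ such that the following hold.

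- If $\beta\le1$, then $\varphi'\le-cx^{\beta-1}$ on $(0,2x]$, so $\varphi(x)\ge cx^{\beta-1}d$.
- If $\beta>1$, then $\varphi''\le-2cx^{\beta-2}$ on $(0,2x]$, so $\varphi(x)\ge cx^{\beta-2}d^2$.

In both cases $r_g(x)\ge c\,d^{p+\beta}$. Conversely, $g(x)=t^\beta x^p$ gives $\Sigma(g)=\{0\}\cup[t,1]$ and $r_g(t/2)\le t^{p+\beta}$. This excludes every smaller order.

## 4 Pointbased characterization of the stable order

From now on $p=1$ and
$$M(x)=F(x)-\Gamma,\tag{5}$$
where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^3$, $\Gamma$ is a finite union of convex polyhedra, and $F(0)\in\Gamma$. All norms are Euclidean. Replacing $F$ by $F-F(0)$ and $\Gamma$ by $T(F(0);\Gamma)$ changes nothing near the origin. We therefore assume that $F(0)=0$ and that $\Gamma$ is a finite union of convex polyhedral cones.

Write $A:=\nabla F(0)$, $F'':=\nabla^2F(0)$, $F''':=\nabla^3F(0)$ and $H_\lambda:=\langle\lambda,F''(\cdot,\cdot)\rangle$. For a subspace $T\subset\mathbb R^m$ put
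$$W_T:=A^{-1}(T),\qquad\operatorname{cr}T:=m-\dim(\operatorname{Im}A+T).$$

**Definition 2.** For a unit vector $u\in\mathbb R^n$ let
$$\begin{aligned}
\Lambda_1(u)&:=\{(\lambda,T)\in\mathscr N(Au)\mid A^\top\lambda=0\},\\
\Lambda_2(u)&:=\{(\lambda,T)\in\Lambda_1(u)\mid H_\lambda(u,u)=0,\ \operatorname{ind}(H_\lambda|W_T)<\operatorname{cr}T\},\\
\Lambda_3(u)&:=\{(\lambda,T)\in\Lambda_2(u)\mid\operatorname{cr}T\ge2,\ \text{or }\operatorname{cr}T=1\text{ and }\Theta\ge0\}.
\end{aligned}$$
Here, for $\operatorname{cr}T=1$,
$$\Theta:=\langle\mu,F''(u,u)\rangle+\tfrac13\langle\lambda,F'''(u,u,u)\rangle,\quad\text{where }\mu\in T^\perp,\ \ A^\top\mu+H_\lambda u=0.\tag{6}$$
Finally, $\Lambda_j(0):=\bigcup_{\|u\|=1}\Lambda_j(u)$.

Let us check that $\Theta$ is well defined. Every pair in $\Lambda_1(u)$ has $u\in W_T$ and $\operatorname{cr}T\ge1$. For a pair in $\Lambda_2(u)$ with $\operatorname{cr}T=1$, the form $H_\lambda$ is positive semidefinite on $W_T$ and $H_\lambda(u,u)=0$. Hence $H_\lambda u\in W_T^\perp=A^\top(T^\perp)$, so $\mu$ exists. Since $\operatorname{Im}A+T=\lambda^\perp$, there is also a vector $w$ with
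$$Aw+\tfrac12F''(u,u)\in T.\tag{7}$$
For all such $\mu$ and $w$,
$$\Theta=2H_\lambda(u,w)+\tfrac13\langle\lambda,F'''(u,u,u)\rangle.\tag{8}$$
Thus $\Theta$ depends on neither choice.

**Theorem 2.** *Let $M$ be given by (5), and let $\|u\|=1$ or $u=0$. In direction $u$, and with respect to $\mathscr G_1$, the following hold.*

1. *$M$ is stably subregular of some order $\gamma<2$ $\iff$ it is stably subregular of order $1$ $\iff$ $\Lambda_1(u)=\emptyset$.*
2. *$M$ is stably subregular of some order $\gamma<3$ $\iff$ it is stably subregular of order $2$ $\iff$ $\Lambda_2(u)=\emptyset$.*
3. *$M$ has a stable error bound $\iff$ it is stably subregular of order $3$ $\iff$ $\Lambda_3(u)=\emptyset$.*

The proof needs approximate multipliers near points whose residual is small compared with their distance to the solution set. We obtain them by a generic linear perturbation, in the spirit of [16].

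**Lemma 2.** *Let $G:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, let $\rho:=\mathrm d(G(x_0),\Gamma)$, and suppose that $G(x)\notin\Gamma$ for all $x\in B_0:=x_0+r\mathscr B$, where $r>0$. Then there are $x\in B_0$, $c\in\Gamma$, $(\lambda,T)\in\mathscr N(c)$ and a subspace $E\subset\mathbb R^n$ such that*
$$\|G(x)-c\|\le\rho,\qquad\|\nabla G(x)^\top\lambda\|\le\frac{4\rho}r,$$
$$\operatorname{codim}E<\operatorname{codim}T,\qquad\nabla G(x)E\subset T+\mathbb R\lambda,$$
$$\langle\lambda,\nabla^2G(x)(v,v)\rangle\ge-\frac{4\rho}{r^2}\|v\|^2\qquad\forall v\in E.$$

*Proof.* Put $\Phi(x,c):=\|G(x)-c\|+2\rho\|x-x_0\|^2/r^2$. For $L\subsetneq L'$ in $\mathscr L$, consider the $C^1$ mapping
$$(x,c,\nu)\mapsto\nabla\Phi(x,c)+(0,\nu)$$
on $\{(x,c,\nu)\in\mathbb R^n\times L\times L'^\perp\mid G(x)\ne c\}$. The domain has dimension less than $n+m$, so the image is a null set. Choose $(a_k,b_k)\to0$ outside these finitely many images.

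Let $(x_k,c_k)$ minimize $\Phi(x,c)-\langle a_k,x\rangle-\langle b_k,c\rangle$ over $B_0\times\Gamma$. For large $k$ these minimizers exist and are bounded. A subsequence converges to a minimizer $(x,c)$ of $\Phi$. Since $\Phi(x,c)\le\rho$, we have $0<\|G(x)-c\|\le\rho$ and $x\in\operatorname{int}B_0$.

Write $G(x_k)-c_k=\rho_k\lambda_k$ with $\rho_k>0$ and $\|\lambda_k\|=1$. The first-order conditions are
$$\nabla G(x_k)^\top\lambda_k+\frac{4\rho}{r^2}(x_k-x_0)=a_k,\qquad\nu_k:=\lambda_k+b_k\in\hat N(c_k;\Gamma).$$
Thus $(a_k,b_k)=\nabla\Phi(x_k,c_k)+(0,\nu_k)$. By Lemma 1 and the choice of $(a_k,b_k)$, we get $K(c_k,\nu_k)=L(c_k)$. Along a subsequence this is a fixed subspace $T$, and $\lambda_k\to\lambda$ with $(\lambda,T)\in\mathscr N(c)$.

Let $E_k:=\nabla G(x_k)^{-1}(T+\mathbb R\lambda_k)$. For large $k$ we have $\lambda_k\notin T$, so $\operatorname{codim}E_k<\operatorname{codim}T$. Given $v\in E_k$, write $\nabla G(x_k)v=y+\sigma\lambda_k$ with $y\in T$. For small $|s|$ the point $(x_k+sv,c_k+sy)$ lies in $B_0\times\Gamma$, and
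$$\|G(x_k+sv)-c_k-sy\|=\rho_k+s\sigma+\tfrac{s^2}2\langle\lambda_k,\nabla^2G(x_k)(v,v)\rangle+o(s^2).$$
Minimality yields $\langle\lambda_k,\nabla^2G(x_k)(v,v)\rangle\ge-4\rho\|v\|^2/r^2$. It remains to take for $E$ a subsequential limit of the $E_k$. □

*Proof of Theorem 2.* We first prove that the multiplier conditions are sufficient, and then that they are necessary.

**Sufficiency.** For $j=1,2,3$ consider, respectively, the estimates
$$\mathrm d(x,\Sigma(g))\le\kappa r_g(x),\qquad\mathrm d(x,\Sigma(g))^2\le\kappa r_g(x),\qquad\|x\|\,\mathrm d(x,\Sigma(g))^2\le\kappa r_g(x).$$
If the $j$-th estimate holds for all small $g$ on some $V_{\varepsilon,\delta}(u)$, then $M$ is stably subregular of order $j$. Suppose it does not. We show that $\Lambda_j(u)\ne\emptyset$.

For each $k$ the estimate fails with $\kappa=k$, for some $g_k$ with $|g_k|\le1/k$ and some $x_k^0\in V_{1/k,1/k}(u)$. For large $k$, apply Lemma 2 to $G_k:=F+g_k$ at $x_k^0$ with $r=k^{-1/4}\mathrm d(x_k^0,\Sigma(g_k))$. Along a subsequence we obtain points $x_k=t_ku_k$ with $\|u_k\|=1$, pairs $(\lambda_k,T)\in\mathscr N(c_k)$ and subspaces $E_k$ such that
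$$t_k\downarrow0,\qquad u_k\to u,\qquad\lambda_k\to\lambda,\qquad E_k\to E.$$
If the given direction is $0$, then $u$ now denotes a cluster point of $(u_k)$.

Put $\varphi_k:=\langle\lambda_k,G_k\rangle$ and $H_k:=\nabla^2\varphi_k(x_k)$. Since $\mathrm d(x_k^0,\Sigma(g_k))\le\|x_k^0\|$ and $\|x_k^0\|/t_k\to1$, the lemma gives
$$G_k(x_k)-c_k=o(t_k^j),\qquad\nabla\varphi_k(x_k)=o(t_k^{j-1}),\tag{9}$$
and, for $j\ge2$,
$$H_k(v,v)\ge-o(t_k^{j-2})\|v\|^2\qquad\forall v\in E_k.\tag{10}$$
By (9), $c_k/t_k\to Au$ and $A^\top\lambda=0$. Since $\Gamma$ is a cone, $(\lambda,T)\in\Lambda_1(u)$.

Let $j\ge2$. We have $\varphi_k(0)=0$. Also $\varphi_k(x_k)=o(t_k^j)$, because $\lambda_k\perp c_k$. Expanding $\varphi_k(0)$ around $x_k$ gives
$$H_k(u_k,u_k)=\tfrac{t_k}3\langle\lambda,F'''(u,u,u)\rangle+o(t_k^{j-2}).\tag{11}$$
Hence $H_\lambda(u,u)=0$. Further, $AE\subset T+\mathbb R\lambda$ and $\lambda\perp\operatorname{Im}A+T$, so $E\subset W_T$. As
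$$\operatorname{codim}W_T=\operatorname{codim}T-\operatorname{cr}T,\tag{12}$$
the codimension of $E$ in $W_T$ is less than $\operatorname{cr}T$. By (10), $H_\lambda$ is positive semidefinite on $E$. Therefore $(\lambda,T)\in\Lambda_2(u)$.

It remains to consider $j=3$ and $\operatorname{cr}T=1$. Let $\pi_k$ and $\pi$ be the orthogonal projections onto $(T+\mathbb R\lambda_k)^\perp$ and $(T+\mathbb R\lambda)^\perp$. The maps $B_k:=\pi_k\nabla G_k(x_k)$ converge to $\pi A$, which has the maximal possible rank $\operatorname{codim}T-1$. Hence $E_k=\ker B_k$ for large $k$, and the pseudoinverses $B_k^+$ converge.

Expanding $G_k(0)=0$ around $x_k$, and using (9) and $c_k\in T$, we find
$$B_ku_k=\tfrac{t_k}2\pi F''(u,u)+o(t_k).$$
Thus $w_k:=-B_k^+B_ku_k/t_k$ converges to a vector $w$ with $\pi(Aw+\frac12F''(u,u))=0$. Both $Aw$ and $F''(u,u)$ are orthogonal to $\lambda$, so $w$ satisfies (7). Since $u_k+t_kw_k\in E_k$, relations (8), (10) and (11) give
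$$-o(t_k)\le H_k(u_k+t_kw_k,u_k+t_kw_k)=t_k\Theta+o(t_k).$$
Hence $\Theta\ge0$ and $(\lambda,T)\in\Lambda_3(u)$.

**Necessity.** Stability in direction $0$ implies stability in every direction, so let $\|u\|=1$. We assume that $M$ has a stable error bound in direction $u$ and that $(\lambda,T)\in\Lambda_1(u)$. We may change $F$ by finitely many arbitrarily small elements of $\mathscr G_1$ without changing the gauge.

First we make $(Au,\lambda,T)$ flat. Choose a flat triple $(c,\nu,T)$ with $\|\nu\|=1$ and $(c,\nu)$ close to $(Au,\lambda)$. Let $O$ be an orthogonal map close to the identity which fixes $T$ pointwise and sends $\lambda$ to $\nu$. Replace $(F,\lambda)$ by
$$\big(OF+\langle u,\cdot\rangle(c-Au),\ \nu\big).$$
Since $c-Au\in T$, this preserves $\langle\lambda,F\rangle$, $W_T$, $\operatorname{cr}T$ and the solutions of (7). It therefore preserves membership in each $\Lambda_j(u)$, and $\Theta$.

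So we may assume that $c=Au$ and that $(c,\lambda,T)$ is flat. Write $H:=H_\lambda$ and $W:=W_T$. Fix $\vartheta\in(0,\frac12]$ such that (3) holds on a neighborhood of $A(u+\vartheta\mathscr B)$, and put $U_t:=t(u+\vartheta\mathscr B)$. Suppose that $G_t(0)=0$ and $|G_t-F|\to0$ as $t\downarrow0$. Applying (3) to $G_t(x)/t$ shows that, for small $t$,
$$x\in U_t,\ \ G_t(x)\in\Gamma\quad\Rightarrow\quad\langle\lambda,G_t(x)\rangle+\kappa_0\,\mathrm d(G_t(x),T)\le0.\tag{13}$$

*Step 1: a pair in $\Lambda_1(u)$ excludes all orders $\gamma<2$.* Take $G_t(x):=F(x)+\alpha t\langle u,x\rangle\lambda$. Since $\langle\lambda,F(x)\rangle=O(\|x\|^2)$, a large fixed $\alpha$ gives $\langle\lambda,G_t\rangle>0$ on $U_t$ for small $t$. By (13), the point $tu$ has distance at least $\vartheta t$ from the solution set. Its residual is at most $\|G_t(tu)-tc\|=O(t^2)$. Hence $\gamma\ge2$.

*Step 2: a pair in $\Lambda_2(u)$ with $\operatorname{cr}T=1$ excludes all orders $\gamma<3$, and it must have $\Theta<0$.* Add to $F$ a small positive multiple of $(\|x\|^2-\langle u,x\rangle^2)\lambda$. This makes $H$ positive definite on $W\cap u^\perp$ and leaves $Hu$ and $\Theta$ unchanged.

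Let $\pi$ be the orthogonal projection onto $(T+\mathbb R\lambda)^\perp$, so that $\ker\pi A=W$. In (6) we may take $\mu=\pi\mu$. By Finsler's lemma there are $\beta_0,\beta>0$ with
$$\tfrac12H(v,v)+\beta\|\pi Av\|^2\ge\beta_0\|v\|^2\qquad\forall v\perp u.$$
Consider $x=su+v$ with $v\perp u$ and $\|v\|\le s$. As $s\downarrow0$, Taylor's formula and (6) give, uniformly in $v$,
$$\langle\lambda+s\mu,F(x)\rangle=\tfrac\Theta2s^3+\tfrac12H(v,v)+O(s^2\|v\|)+o(s^3).$$
Moreover $\pi F(x)=\pi Av+O(s^2)$ tends to zero. For small $s$ this yields
$$\kappa_0\|\pi F(x)\|\ge s\langle\mu,F(x)\rangle+2\beta\|\pi F(x)\|^2\ge s\langle\mu,F(x)\rangle+\beta\|\pi Av\|^2-O(s^4).$$
Since $\beta_0\|v\|^2-O(s^2\|v\|)\ge-O(s^4)$, we conclude that
$$\langle\lambda,F(x)\rangle+\kappa_0\|\pi F(x)\|\ge\tfrac\Theta2s^3-o(s^3).\tag{14}$$

Fix $\alpha>\max\{0,-\Theta/2\}$ and define
$$P_t(s):=\tfrac\Theta2(t^2s-2ts^2)+\alpha t^2s,\qquad G_t(x):=F(x)+P_t(\langle u,x\rangle)\lambda .$$
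Then $|G_t-F|=O(t)$. For $x\in U_t$, $s=\langle u,x\rangle$ and small $t$, estimate (14) gives
$$\langle\lambda,G_t(x)\rangle+\kappa_0\,\mathrm d(G_t(x),T)\ge s\Big(\tfrac\Theta2(s-t)^2+\alpha t^2\Big)-o(t^3)>0.$$
By (13), $U_t$ contains no solution.

We now find a point of $U_t$ with small residual. Let $w$ satisfy (7), and put $y:=Aw+\frac12F''(u,u)\in T$. By (8) and $\operatorname{Im}A+T=\lambda^\perp$, there are $w'$ and $y'\in T$ with
$$Aw'+F''(u,w)+\tfrac16F'''(u,u,u)=y'+\tfrac\Theta2\lambda.$$
For $x_t:=tu+t^2w+t^3w'$ we obtain
$$G_t(x_t)=t(c+ty+t^2y')+\alpha t^3\lambda+o(t^3).$$
The first term belongs to $\Gamma$ by (3). So the residual at $x_t$ is at most $\alpha t^3+o(t^3)$, whereas the distance to the solution set is at least $\vartheta t/2$. This excludes all orders $\gamma<3$.

Moreover, by Theorem 1 the present $F$ satisfies (4) with some $\kappa$. Letting $t\downarrow0$ gives $\vartheta^2/4\le\kappa\alpha$. Neither $\vartheta$ nor $\kappa$ depends on $\alpha$. If $\Theta\ge0$, then $\alpha>0$ is arbitrary, which is impossible. Hence $\Theta<0$.

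*Step 3: there is no pair in $\Lambda_2(u)$ with $\operatorname{cr}T\ge2$.* Suppose there is one. We make two further small changes of $F$, keeping $Au=c$, $A^\top\lambda=0$ and $H(u,u)=0$.

First, by adding $\lambda$ times a quadratic form, we make $H$ positive definite on a subspace $E\subset W$ whose codimension in $W$ is less than $\operatorname{cr}T$. If $W=\mathbb Ru$, take $E=\{0\}$. Otherwise we may assume that $H(u,z)\ne0$ for some $z\in W$. Indeed, if $H(u,\cdot)$ vanishes on $W$, let $z$ be an eigenvector for the least eigenvalue of $H$ on $W\cap u^\perp$, and add a small multiple of $\langle u,x\rangle\langle z,x\rangle$. The index becomes $\max\{1,\operatorname{ind}(H|W)\}$, which is still less than $\operatorname{cr}T$.

Now $H$ is nondegenerate on $\operatorname{span}\{u,z\}$. Add a small form which has this plane in its kernel and is positive definite on its $H$-orthogonal complement in $W$. Then $H|W$ is nondegenerate, with the same index. Take for $E$ a positive definite subspace of maximal dimension. Note that $u\notin E$.

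Second, put $Z:=(\operatorname{Im}A+T+\mathbb R\lambda)^\perp$, a space of dimension $\operatorname{cr}T-1\ge1$. By adding $\langle u,x\rangle^2\zeta$ with a small $\zeta\in Z$, we make the $Z$-component $q$ of $F''(u,u)$ nonzero. Since
$$\dim W-\dim(E\oplus\mathbb Ru)\le\operatorname{cr}T-2=\dim(Z\cap q^\perp),$$
we can add a small linear map into $Z\cap q^\perp$ whose kernel meets $W$ exactly in $E\oplus\mathbb Ru$. These changes do not affect $H$, and the new data satisfy
$$A^{-1}(T)=E\oplus\mathbb Ru,\qquad q\perp\operatorname{Im}A+T,\qquad\langle q,F''(u,u)\rangle>0.\tag{15}$$

Choose a linear functional $\ell$ with $\ell(u)=1$ and $\ell|_E=0$. Define
$$G_t(x):=F(x)-(\nabla F(tu)-A)(x-\ell(x)u)-\ell(x)\Big(\frac{F(tu)}t-c\Big)+\sigma_t\,\ell(x)(\ell(x)-t)\lambda,$$
where $\sigma_t:=-t^{-1}\langle\lambda,\nabla F(tu)u-F(tu)/t\rangle$. Since $H(u,u)=0$, we have $\sigma_t=O(t)$ and $|G_t-F|=O(t)$. By construction $G_t(0)=0$, $G_t(tu)=tc$ and $\nabla G_t(tu)^\top\lambda=0$. Furthermore,
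$$\nabla G_t(tu)=A\ \text{ on }\ker\ell,\qquad\nabla G_t(tu)u=c+\tfrac t2F''(u,u)+O(t^2).$$
Together with (15), this gives $\nabla G_t(tu)^{-1}(T)=E$ for small $t$.

Fix $t$ so small that, in addition, the Hessian of $\langle\lambda,G_t\rangle$ at $tu$ is positive definite on $E$, and the stable error bound applies at $tu$ to all mappings close to $G_t$ that vanish at $0$. For large $\beta$, Finsler's lemma shows that $\langle\lambda,G_t\rangle+\beta\,\mathrm d(G_t,T)^2$ has a local minimum with value $0$ at $tu$. Hence
$$\langle\lambda,G_t(x)\rangle+\kappa_0\,\mathrm d(G_t(x),T)\ge0$$
on a closed ball $U$ around $tu$. We take $U$ so small that $\ell>0$ on $U$ and (3) holds on a neighborhood of $G_t(U)/t$.

For $s>0$ and $x\in U$, the vector $y:=G_t(x)+s\ell(x)\lambda$ satisfies
$$\langle\lambda,y\rangle+\kappa_0\,\mathrm d(y,T)\ge(1-\kappa_0)s\ell(x)>0.$$
So for all small $s>0$, the system $G_t(x)+s\ell(x)\lambda\in\Gamma$ has no solution in the fixed ball $U$. Its residual at the center $tu$ is at most $st$. Letting $s\downarrow0$ contradicts the stable error bound.

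Step 1 gives the remaining implication in assertion 1. Steps 2 and 3 give those in assertions 2 and 3. □

**Remark 1.** Theorem 2 also covers finite dimensional multifunctions $M=F+S$ with $F\in C^3$ and $S$ polyhedral, the form used in [8]. They have the same stable orders as $\hat M(x):=(x,-F(x))-\operatorname{gph}S$, and one has a stable error bound if and only if the other does.

Bounds for $\hat M$ pass to $M$, because $\hat M$ has the smaller residual. Conversely, let $(g_1,g_2)$ be a small perturbation of $\hat M$. Put $\xi:=\mathrm{id}+g_1$, and let $g$ be $(F-g_2)\circ\xi^{-1}-F$ multiplied by a fixed cutoff function which equals $1$ near $0$ and is supported in $\frac12\mathscr B$. Then $|g|$ is small, and near $0$ the map $\xi$ carries the perturbed solution set onto $\Sigma(g)$.

Suppose the perturbed $\hat M$ has residual $\rho$ at $x$. A nearest point of $\operatorname{gph}S$ provides $\xi'$ with $\|\xi'-\xi(x)\|\le\rho$ and $r_g(\xi')\le C\rho$. Let $x$ lie in a sufficiently small directional neighborhood, and fix a small $\vartheta>0$. If $\rho\le\vartheta\|x\|$, the bound for $M$ applies at $\xi'$, and the distance from $x$ to the solution set is at most $2(\rho+\omega(C\rho))$. Otherwise this distance is at most $\|x\|\le\rho/\vartheta$.

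## 5 Special systems and optimality conditions

For convex $\Gamma$, one subspace per direction suffices. Let $Au\in\Gamma$ and let $T_0$ be the lineality space of $T(Au;\Gamma)$. The triple $(Au,\lambda,T_0)$ is flat for $\lambda\in\operatorname{ri}N(Au;\Gamma)$. Thus $(\lambda,T_0)\in\mathscr N(Au)$ for all unit normals $\lambda$. Every pair $(\lambda,T)\in\mathscr N(Au)$ has $T\supset T_0$. Passing from $T$ to $T_0$ cannot increase the index or decrease the corank, and by (8) it preserves $\Theta$ when $\operatorname{cr}T_0=1$. Hence only $T_0$ has to be tested.

For a system of equations and inequalities, consider the equations together with the active inequalities satisfying $\nabla F_i(0)u=0$. Then $W_{T_0}$ is the common kernel of their gradients, and $\operatorname{cr}T_0$ is the rank deficiency of these gradients.

**Example 2.** Consider
$$-x_1\le0,\qquad x_2-x_1^2=0,\qquad-x_1x_2\le0.$$
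The first two constraints have independent gradients and imply the third. So the system is metrically subregular at the origin.

The only unit direction with $Au\in\Gamma$ is $u=(1,0)$, and the only unit multiplier is $\lambda=(0,0,1)$. We find
$$W_{T_0}=\mathbb Ru,\qquad\operatorname{cr}T_0=1,\qquad H_\lambda(u,u)=0,\qquad\mu=(0,1,0),\qquad\Theta=-2.$$
The least stable order is therefore exactly 3, although the data are quadratic. If the last constraint is replaced by $x_1x_2\le0$, then $\Theta=2$ and no stable error bound exists.

**Corollary 1.** *Consider the $C^3$ equation $F(x)=0$ at the solution $0$, without restriction on the direction. It is stably subregular of order $1$ if and only if $A$ is injective or surjective. Otherwise, it has a stable error bound if and only if one of the following holds:*

1. *$\operatorname{ind}(H_\lambda|\ker A)\ge\dim\ker A^\top$ for every nonzero $\lambda\in\ker A^\top$;*
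2. *$\ker A^\top=\mathbb R\lambda$, and $H_\lambda$ is definite on $\ker A$.*

*In these cases the least stable order is $2$.*

*Proof.* Here $T=\{0\}$, and the first assertion is Theorem 2(1). The quantity $\Theta$ is odd in $u$, so $\Lambda_3(0)=\emptyset$ if and only if $\Lambda_2(0)=\emptyset$. The latter means that every form $H_\lambda|\ker A$ with $0\ne\lambda\in\ker A^\top$ is definite or has index at least $\dim\ker A^\top$.

Suppose that $\dim\ker A^\top\ge2$ and one of these forms is definite. A path of unit multipliers from $\lambda$ to $-\lambda$ then contains a multiplier whose form is singular and positive semidefinite. Thus $\Lambda_2(0)\ne\emptyset$. This leaves exactly the two stated cases. □

By Remark 1, the next result applies to variational inequalities with $C^3$ data over convex polyhedra, and in particular to complementarity problems. For these, $m=2n$ and $\dim\Gamma=n$.

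**Corollary 2.** *In (5), let $\dim\Gamma\le m-n$ and $\|u\|=1$. A stable error bound in direction $u$ exists if and only if*
$$H_\lambda(u,u)\ne0\qquad\text{for all nonzero }\lambda\in N(Au;\Gamma)\text{ with }A^\top\lambda=0.$$
*In this case $M$ is stably subregular of order $2$ in direction $u$.*

*Proof.* By Lemma 1(3), the condition implies $\Lambda_2(u)=\emptyset$. If it fails, there is $(\lambda,T)\in\Lambda_1(u)$ with $H_\lambda(u,u)=0$. By (12),
$$1\le\dim W_T=\operatorname{cr}T+\dim T-(m-n)\le\operatorname{cr}T.$$
Since $H_\lambda$ is not negative definite on $W_T$, the pair belongs to $\Lambda_2(u)$. If $\operatorname{cr}T\ge2$, it belongs to $\Lambda_3(u)$.

If $\operatorname{cr}T=1$, then $\dim T=m-n\ge\dim\Gamma$. Every piece $C_i\not\subset T$ meets $T$ in a set of lower dimension. By (3), there are therefore points of $T$ arbitrarily close to $Au$ near which $\Gamma$ agrees with $T$. Hence $(-\lambda,T)$ also belongs to $\Lambda_1(u)$, and by the same count to $\Lambda_2(u)$. As $\Theta$ is odd in $\lambda$, one of the two pairs lies in $\Lambda_3(u)$. □

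Finally, the argument of [8, Proposition 2] turns Theorem 2 into necessary optimality conditions. For equations and inequalities, index bounds of this kind are classical [2].

**Corollary 3.** *Let $0$ be a local minimizer of $f\in C^3$ subject to $F(x)\in\Gamma$, with $F$ and $\Gamma$ as in (5). Let $j\in\{1,2,3\}$. Suppose that $x_k\to0$, $x_k\ne0$, $x_k/\|x_k\|\to u$ and*
$$\max\{f(x_k)-f(0),0\}+\mathrm d(F(x_k),\Gamma)=o(\|x_k\|^j).$$
*Then the set $\Lambda_j(u)$ of the system $(f(x)-f(0),F(x))\in\mathbb R_-\times\Gamma$ is nonempty.*

*Proof.* Add $\|x\|^4$ to $f$. This does not change $\Lambda_j(u)$, and it makes $0$ an isolated solution of the system. For large $k$, the distance from $x_k$ to the solution set is $\|x_k\|$, while the residual is $o(\|x_k\|^j)$. So the system is not stably subregular of order $j$ in direction $u$, and Theorem 2 applies. □
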